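# Wide tanh networks trap SGD at linear regression on half of all datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that large width can stop stochastic gradient descent (SGD) from fitting the training data. Consider a one-hidden-layer tanh network with Glorot initialization and unregularized squared loss. Train it by shuffled SGD with a small constant step size $\eta$. On half of all datasets, and at every width $n\ge C/\eta$, the risk stays above that of linear regression minus $O(1/n)$, even when the network can interpolate. This lasts for $e^{\Omega(1/\eta^2)}$ epochs under random reshuffling, and forever when each shuffle is followed by its reverse. The sign of one cubic moment of the regression residuals identifies these datasets. With weight decay, the trap becomes a strict spurious local minimum. Such minima exist on almost all datasets for GELU, SiLU and softplus. For tanh they exist on half of all datasets, and gradient flow converges to them.

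## 1 Introduction

Yun, Sra and Jadbabaie (2019) showed that, on almost every dataset, a ReLU-like network has a spurious local minimum with the risk of linear regression. For smooth activations they gave one three-point example. They asked how the gap to the global minimum depends on network size, what regularizers change, and what happens along the trajectory of SGD.

The usual answer since then has been that bad minima exist, but that training a wide network does not find them. We show that width itself can cause training to fail, on a constant fraction of all datasets.

Under the initialization of Glorot and Bengio (2010), all weights of a width-$n$ network have size $n^{-1/2}$. The nonlinearity of tanh then has strength $1/n$. SGD noise acts like a weight decay of strength $\eta$. When $n\gg1/\eta$, the noise dominates and makes all neurons parallel. The small nonlinearity then decides only how the norm is shared among them. If it favors equal sharing, no neuron grows large enough to be useful as a nonlinear unit.

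### 1.1 What was known before?

The construction of Yun et al. has been extended to deep piecewise linear networks (He et al., 2020) and to activations with an affine segment (Christof and Kowalczyk, 2022). For smooth activations, bad minima at any width can be built by duplicating neurons (Fukumizu and Amari, 2000; Petzka and Sminchisescu, 2021; Ding et al., 2026). Ding et al. (2019) treat generic inputs with a null set of labels. They obtain a positive-measure set of labels for the sigmoid with scalar inputs. These results do not show that training reaches the minima.

On the positive side, there are no spurious valleys once the width reaches the sample size (Venturi et al., 2019). Gradient methods converge globally in the kernel regime (Du et al., 2019; Allen-Zhu et al., 2019) and, under further conditions, in the mean-field regime (Chizat and Bach, 2018). These theories do not cover tanh units whose inputs shrink with the width. Hu et al. (2020) show that networks can behave like linear models early in training.

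The closest failure results concern ReLU. Holzmüller and Steinwart (2022) prove that gradient descent gets stuck for a class of univariate distributions. Boursier and Flammarion (2025) prove that gradient flow from small initialization converges to the least squares fit, at every width, on an open set of three-point datasets. Both arguments use the exactly linear pieces of ReLU.

Several known ideas enter our proof. Gradient noise causes a slow drift along a manifold of minimizers (Blanc et al., 2020; Li et al., 2022). For shuffled SGD, this drift appears in a second-order expansion of one epoch (Smith et al., 2021; Beneventano, 2023). Ziyin et al. (2024) compute its equilibria for linear networks. Chen et al. (2023) give local conditions under which a diffusion model of SGD is attracted to simpler subnetworks. The new step here is to control the nonlinearity for unlimited time, along directions on which the linear dynamics exerts no restoring force.

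### 1.2 Contributions and summary of results

▸ Theorem 1 shows that shuffled SGD stays at the linear fit on half of all datasets, in every input dimension $d$ and for every sample size $m\ge d+2$. It covers tanh, arctan, erf and sine, with no regularizer. To our knowledge, this is the first proof that a smooth over-parameterized network, trained from a standard initialization, fails on a constant fraction of datasets. Proposition 2 shows that our bound on the neurons fails on the other half.

▸ Theorem 5 determines when weight decay creates a nearly linear spurious local minimum. If the first nonlinear Taylor term of the activation has even degree, this happens for almost all datasets. If the degree is odd, it happens for half of them. For tanh, gradient flow converges to this minimum.

**Notation.** The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le m$. We assume that the vectors $\tilde x_i=(x_i,1)$ span $\mathbb R^{d+1}$, and we put $o=(0,\dots,0,1)$. The network and its risk are
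$$f(x)=c+\sum_{j=1}^n a_j\,h(w_j\cdot\tilde x),\qquad \ell=\tfrac12\sum_i(y_i-f(x_i))^2 .$$
We call $\theta_j=(a_j,w_j)$ a neuron. Let $\bar\beta$ be the least squares coefficient vector, and put $\bar y_i=\bar\beta\cdot\tilde x_i$, $r_i=y_i-\bar y_i$ and $\ell_{\rm lin}=\frac12\sum r_i^2$. Then $\sum r_i\tilde x_i=0$. Finally, let
$$\kappa_\nu(z)=\sum_i r_i(\bar y_i-z)^\nu .$$

We normalize $h'(0)=1$. Any other nonzero slope can be absorbed by multiplying each $\tilde x_i$ by it and dividing $o$ by it. The proofs are unaffected.

## 2 tanh-like networks: SGD stays linear on half of all datasets

Fix a batch size $b<m$ that divides $m$. An epoch orders the data and cuts it into batches. For each batch $I$, it takes a gradient step of size $\eta$ on $\frac12\sum_{i\in I}(y_i-f(x_i))^2$. We consider two ways to choose the orders.

- *Random reshuffling:* the orders are independent and uniform.
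- *Mirrored shuffling:* $b=1$, and every second epoch reverses the order of the one before. The orders are otherwise arbitrary. This is the FlipFlop scheme of Rajput et al. (2022).

### 2.1 Main results and discussion

Let $\mu=\sum r_i^2\bar y_i/\sum r_i^2$.

**Theorem 1.** *Assume the following.*

- (C1.1) *The activation $h$ is smooth, and $h(z)=z-\gamma z^3+O(z^4)$ near $0$.*
- (C1.2) *The vectors $\tilde x_i$ with $r_i\ne0$ span $\mathbb R^{d+1}$.*
- (C1.3) *$\gamma\,\kappa_3(\mu)>0$.*
- (C1.4) *Initially $|c|\le C_0$, $\max_j|\theta_j|^2\le C_0/n$, and $\sum_j(a_j-v\cdot w_j)^2\ge1/C_0$ for every $v$.*

*There is a constant $C$, depending only on the data, $h$ and $C_0$, with the following property. If $\eta\le1/C$ and $n\ge C/\eta$, then the bounds*
$$\max_j|\theta_j|^2\le C/n,\qquad \ell\ge\ell_{\rm lin}-C/n\tag{1}$$
*hold*

1. *at all times, under mirrored shuffling;*
2. *for the first $e^{1/(C\eta^2)}$ epochs with probability at least $1-e^{-1/(C\eta^2)}$, under random reshuffling.*

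*Over the same period, $\max_i|f(x_i)-\bar y_i|\le C\eta$ after the first $\lceil\eta^{-3/2}\rceil$ epochs.*

**The initialization.** The Glorot scheme draws $a_j$ uniformly between $\pm\sqrt{6/(n+1)}$ and the input weights uniformly between $\pm\sqrt{6/(n+d)}$. It sets the biases to zero. It satisfies (C1.4) with $C_0=6(d+1)$, with probability $1-e^{-\Omega(n)}$. Indeed, Hoeffding's inequality gives $\sum a_j^2\ge3/2$. It also bounds by $1/2$ the squared projection of $(a_j)$ on the span of the $d$ columns of input weights.

**Why half.** For tanh, $\gamma=1/3$. The reflection $\bar y+r\mapsto\bar y-r$ of label space preserves $\mu$ and reverses the sign of $\kappa_3(\mu)$. For $m\ge d+2$, almost every dataset satisfies (C1.2) and has $\kappa_3(\mu)\neq0$.

To verify the last claim, note that $\kappa_3(\mu)$ is a rational function of the data. It equals $60/7$ for $x=(0,1,3)$ and $y=(2,-2,4)$. This example extends to any $d$ and $m\ge d+2$ by adding points with zero residual.

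So, for almost all inputs, standard Gaussian labels satisfy (C1.3) with probability exactly $1/2$.

**The gap does not close with width.** For nonpolynomial $h$, distinct inputs and $n\ge m$, the minimum risk is zero (Pinkus, 1999). Condition (C1.3) is unchanged when $r$ is multiplied by a positive number. The trapped network can therefore explain an arbitrarily small fraction of the label variance.

**The time scale.** The nonlinear term changes a neuron by a relative amount $\eta/n$ per epoch. A perturbation argument therefore stops working after about $n/\eta$ epochs. For $\eta=n^{-1/2}$, this is $n^{3/2}$ epochs. Theorem 1 gives $e^{\Omega(n)}$ epochs under random reshuffling, and infinitely many under mirrored shuffling.

The sign condition is necessary for the bound on the neurons. Appendix A1 proves the following converse.

**Proposition 2.** *Assume (C1.1), (C1.2) and $\gamma\kappa_3(\mu)<0$. Use Glorot initialization and mirrored shuffling. For every $K\ge1$ there is a $C$ with the following property. If $\eta\le1/C$ and $n\ge C/\eta$, then with probability at least $1-e^{-n/C}$ some neuron eventually has $|\theta_j|^2>K/n$.*

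### 2.2 Analysis of Theorem 1

Steps 1–3 show that the second moments of the neurons approach a rank-one matrix, as long as all neurons are small. Step 4 shows that they then remain small. Step 5 closes the induction.

Write
$$S=\sum_j\theta_j\theta_j^T=\begin{pmatrix}s&u^T\\u&G\end{pmatrix},\qquad \beta=u+co,\qquad B(p)=\begin{pmatrix}0&p^T\\p&0\end{pmatrix}.$$
Also put $M=\max_j|\theta_j|$, $\Sigma=\sum\tilde x_i\tilde x_i^T$ and $Q=sI+G+oo^T$.

Call an epoch *regular* if it starts with $\operatorname{tr}S\le R$, $|c|\le R$ and $M^2\le\eta$. The constant $R$ is fixed in Step 3. Steps 1–3 assume that all epochs so far are regular. Constants in $O(\cdot)$ may depend on $R$, but never on $n$, $\eta$ or the orders. We take $\eta$ small throughout.

**Step 1: The network reaches the linear fit.** Let $\varphi_i(a,w)=a\,[h(w\cdot\tilde x_i)-w\cdot\tilde x_i]$. Then
$$f(x_i)=\beta\cdot\tilde x_i+\sum_j\varphi_i(\theta_j)=\beta\cdot\tilde x_i+O(M^2).\tag{2}$$
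Let $e_i$ be the residual $y_i-f(x_i)$ at the moment sample $i$ is used. The step on a batch $I$ is
$$\theta_j\leftarrow\theta_j+\eta B\Big(\sum_{i\in I}e_i\tilde x_i\Big)\theta_j+\eta\sum_{i\in I}e_i\nabla\varphi_i(\theta_j).\tag{3}$$

Let $A$ be the product of the linear factors in (3) over one epoch. It is the same matrix for all neurons. Put $P=\eta\sum_ie_i\tilde x_i$, and mark values at the end of the epoch by $+$. Since $e_i=y_i-\beta\cdot\tilde x_i+O(\eta)$, we have
$$P=-\eta\Sigma(\beta-\bar\beta)+O(\eta^2),\qquad A=I+B(P)+O(\eta^2),$$
$$\theta_j^+=A\theta_j+O(\eta|\theta_j|^3),\qquad S^+=ASA^T+O(\eta M^2),\qquad c^+=c+o\cdot P.\tag{4}$$
Hence $\beta^+=\beta+QP+O(\eta^2)$. Use the norm $|v|_\Sigma^2=v^T\Sigma v$. Because $Q\succeq sI$,
$$|\beta^+-\bar\beta|_\Sigma\le\big(1-\eta s\lambda_{\min}(\Sigma)\big)\,|\beta-\bar\beta|_\Sigma+O(\eta^2).\tag{5}$$

We bound $s$ from below using the conservation law of linear networks (Du et al., 2018). By (C1.4), there is a unit vector $z\in\mathbb R^n$ such that initially $\sum z_jw_j=0$ and $(\sum z_ja_j)^2\ge1/C_0$. By (4), the quantity
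$$\Big(\sum_j z_ja_j\Big)^2-\Big|\sum_j z_jw_j\Big|^2$$
changes by $O(\eta^2)$ per epoch, since the terms linear in $P$ cancel. This quantity is at most $s$. So $s\ge1/(2C_0)$ up to epoch $k_1=\lceil\eta^{-3/2}\rceil$.

For $k\le k_1$, inequality (5) now gives $|\beta_k-\bar\beta|\le C_1e^{-\eta k/C_1}+O(\eta)$, with $C_1$ independent of $R$. Thus $\sum_{k<k_1}|P_k|$ is bounded independently of $R$. The $O(\eta^2)$ terms sum to $O(\eta^{1/2})$. It follows that
$$M^2\le C_2/n,\qquad|c|\le C_2\qquad\text{for }k\le k_1,\tag{6}$$
with $C_2$ independent of $R$. Also $\beta_{k_1}=\bar\beta+O(\eta)$.

By (C1.3), the fit $\bar y$ is not constant, so $\bar\beta\notin\mathbb Ro$. Hence $|u|$ is bounded below whenever $\beta$ is near $\bar\beta$. So is $s$, because $s\ge|u|^2/\operatorname{tr}S$. Induction with (5) gives
$$\beta_k=\bar\beta+O(\eta)\qquad\text{for all }k\ge k_1.\tag{7}$$

**Step 2: The noise creates a drift toward rank one.** From epoch $k_1$ on, $e_i=r_i+O(\eta)$, and $P=\eta^2p_k$ with $p_k$ bounded. Put $g_I=\sum_{i\in I}r_i\tilde x_i$. Expanding one order further gives
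$$A_k=I+\eta^2\big(B(p_k)+Z_k\big)+O(\eta^3),\qquad Z_k=\sum_{I\text{ after }I'}B(g_I)B(g_{I'}).\tag{8}$$
Reversing the order transposes $Z_k$. Since $\sum_Ig_I=0$,
$$Z_k+Z_k^T=-\sum_IB(g_I)^2=-\sum_I\operatorname{diag}\big(|g_I|^2,\,g_Ig_I^T\big).$$

Define
$$\Gamma=\frac{m-b}{2(m-1)}\sum_ir_i^2\tilde x_i\tilde x_i^T,\qquad\tau=\operatorname{tr}\Gamma,\qquad\Lambda=\operatorname{diag}(\tau,\Gamma).$$
Condition (C1.2) gives $\Lambda\succ0$. For a mirrored pair of epochs, $Z_k+Z_{k+1}=-2\Lambda$. For a uniform order, the variance formula for sampling without replacement gives $\mathbb E\sum_Ig_Ig_I^T=2\Gamma$. Since $Z_k$ and $Z_k^T$ have the same law, $\mathbb EZ_k=-\Lambda$.

This leads to the following equation on $\mathcal M=\{(S,c):S\succeq0,\ u+co=\bar\beta\}$:
$$\dot S=NS+SN,\qquad\dot c=o\cdot p,\qquad N=B(p)-\Lambda,\qquad p=Q^{-1}(\tau I+\Gamma)u.\tag{9}$$
The first three relations give $\dot\beta=Qp-(\tau I+\Gamma)u$. So the stated $p$ is the only choice that keeps $\beta$ constant.

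The function $V=\frac12\operatorname{tr}(\Lambda S)$ has compact sublevel sets in $\mathcal M$. Substituting $\Lambda=B(p)-N$ and $\dot u=-\dot c\,o$ gives
$$\dot V=p\cdot\dot u-\operatorname{tr}(NSN)=-(o\cdot p)^2-\operatorname{tr}(NSN)\le0.$$

We claim that $\dot V$ vanishes at only one point. If $\dot V=0$, then $o\cdot p=0$ and $NS=0$. A vector $(a,w)$ lies in $\ker N$ exactly when $ap=\Gamma w$ and $p\cdot w=\tau a$. This kernel has dimension at most one, and $S\neq0$. So $S=\xi\xi^T$ with $\xi=(a,u/a)$ and $\Gamma u=a^2p$.

The condition $o\cdot p=0$ now reads $\sum r_i^2(\bar y_i-c)=0$. Therefore
$$c=\mu,\qquad u=\bar\beta-\mu o,\qquad a^4=u^T\Gamma u/\tau,$$
which proves the claim. This point is the unique minimizer of $V$ on $\mathcal M$. Denote the values of $V$ and $N$ there by $V_*$ and $N_*$.

The matrix $N_*$ annihilates $\xi$ and is negative definite on the hyperplane $\{a=0\}$. Hence $N_*\preceq0$ and $\ker N_*=\mathbb R\xi$.

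**Step 3: SGD follows the drift.** Cut the epochs from $k_1$ on into *windows* of length $\lceil\eta^{-2}\rceil$. Call the orders *$\varepsilon$-balanced* if, within each window, every partial sum of the matrices $Z_k+\Lambda$ has norm at most $\varepsilon\eta^{-2}$.

Fix $\varepsilon>0$. For small $\eta$, mirrored orders are always $\varepsilon$-balanced. For random orders, Hoeffding's inequality shows that a window violates the condition with probability $e^{-\Omega(\eta^{-2})}$. A union bound gives the horizon and probability in Theorem 1. So it suffices to prove the theorem for as long as the orders are $\varepsilon$-balanced, for one small constant $\varepsilon$.

**Lemma 3.** *For every $\varepsilon_1>0$ there is an $\varepsilon>0$ with the following property. Suppose that $\eta\le\varepsilon$, the orders are $\varepsilon$-balanced, and all epochs so far are regular with $M^2\le\varepsilon\eta$. Then each window is tracked by a solution of (9) in $\mathcal M$, as follows. Let $\dot U=NU$ and $U(0)=I$. After $k$ epochs of the window, $(S,c)$ and the product of the $k$ matrices $A$ are within $\varepsilon_1$ of $(S(t),c(t))$ and $U(t)$, where $t=k\eta^2$.*

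*Proof.* Take a sequence of counterexamples with $\varepsilon\to0$. By (4) and (8), the linear interpolants of $S$, $c$ and the matrix product are bounded and uniformly Lipschitz in $t$. Pass to a subsequence on which they converge uniformly and the step functions $p_k$ converge weak-$*$ in $L^\infty$.

By balance, the step functions $Z_k$ converge weak-$*$ to $-\Lambda$. The remainders in (4) and (8) contribute $O(\varepsilon)$ over a window. So the limit satisfies $\dot U=NU$ and the first three relations in (9). By (7) it lies in $\mathcal M$, which forces the fourth relation. This is a contradiction. ∎

We can now fix $R$. By (6), there is a constant $V_1\ge V_*+1$, independent of $R$, that bounds $V$ at epoch $k_1$. Choose $R\ge C_2$ so that $V\le V_1+1$ and $|\beta-\bar\beta|\le1$ together imply $\operatorname{tr}S\le R$ and $|c|\le R$.

Let $\varepsilon_2>0$ be small. By compactness, $\dot V\le-\varepsilon_3<0$ on the part of $\mathcal M$ where $V_*+\varepsilon_2\le V\le V_1+1$. Apply Lemma 3 with $\varepsilon_1$ much smaller than $\varepsilon_2$ and $\varepsilon_3$. Each complete window then satisfies
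$$V_{\rm end}\le\max\{V_{\rm start}-\varepsilon_3/2,\ V_*+2\varepsilon_2\}.$$
Inside a window, $V\le V_{\rm start}+O(\varepsilon_1)$. So $V\le V_1+1$ throughout, and the bounds on $\operatorname{tr}S$ and $|c|$ pass to the next epoch. After a constant number $l_0$ of windows, all tracking solutions have $V\le V_*+3\varepsilon_2$. For small $\varepsilon_2$, they are therefore as close to the equilibrium as we wish.

Next we follow a single neuron. Define
$$q(a,w)=-\gamma a\sum_ir_i(w\cdot\tilde x_i)^3,\qquad F(\theta)=\int_0^1e^{(1-t)N_*}\,\nabla q(e^{tN_*}\theta)\,dt.$$
By (3), one epoch acts as
$$\theta^+=A\theta+\eta\nabla q(\theta)+O\big(\eta(\eta+M)|\theta|^3\big).$$
Let $\mathcal A_k$ be the product of the first $k$ matrices $A$ in a window. A neuron that starts the window at $\theta$ is at $\mathcal A_k\theta+O(\varepsilon|\theta|)$ after $k$ epochs. After the first $l_0$ windows, $\mathcal A_k$ is close to $e^{k\eta^2N_*}$. By variation of constants, the nonlinear terms then add up, to leading order, to $\eta^{-1}$ times a Riemann sum for $F(\theta)$.

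Renumber the windows after the first $l_0$ as $l=0,1,\dots$. Let $\theta_j^l$ and $S^l$ be the values at the start of window $l$, and let $T_l$ be its full matrix product. Put $\sigma=1/\eta$. We have shown that, for any $\delta>0$, the constants $\varepsilon$ and $l_0$ can be chosen so that
$$\begin{gathered}\|S^l-\xi\xi^T\|\le\delta,\qquad\|S^{l+1}-\xi\xi^T\|\le\delta,\qquad\|T_l-e^{N_*}\|\le\delta,\qquad\sigma|\theta_j^l|^2\le\delta,\\ \big|\theta_j^{l+1}-T_l\theta_j^l-\sigma F(\theta_j^l)\big|\le\delta\sigma|\theta_j^l|^3 .\end{gathered}\tag{10}$$

The sign in (C1.3) has not been used yet. It says that $q(\xi)=-\gamma\kappa_3(\mu)/a^2<0$.

**Step 4: No neuron outgrows the others.** The error in $T_l$ can be far larger than the cubic term in (10). But this error is common to all neurons, so it cancels in suitable ratios.

**Lemma 4.** *Let $N_*\preceq0$ be symmetric with one-dimensional kernel $\mathbb R\xi$. Let $q$ be a quartic form with $q(\xi)<0$, and define $F$ as above. There is a $\delta>0$ such that for every $K_0$ there is a $K$ with the following property. If $\max_j|\theta_j^0|^2\le K_0/n$, and (10) holds with some $\sigma>0$ for $0\le l<L$, then $\max_j|\theta_j^L|^2\le K/n$. The constants do not depend on $n$, $L$ or $\sigma$.*

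*Proof.* Put $v=\xi/|\xi|$ and $\chi=-v\cdot F(v)=-4q(v)>0$. Consider the double cone
$$\mathcal K=\{\theta:|\theta^\perp|\le\epsilon\,|v\cdot\theta|\},$$
where $\theta^\perp$ is the component orthogonal to $v$. Let $\mathcal K^+$ be the half that contains $v$. Take $\epsilon\le1/10$ so small that, for all unit $\psi,\psi'\in\mathcal K^+$ and nonzero $\theta\in\mathcal K$,
$$|\psi\cdot\theta|\ge|\theta|/2,\qquad-\frac{\psi'\cdot F(\theta)}{(\psi\cdot\theta)^3}\in[0.9\chi,\,1.1\chi].$$

By (10), $\theta_j^{l+1}=e^{N_*}\theta_j^l+O(\delta|\theta_j^l|)$. The matrix $e^{N_*}$ fixes $v$ and contracts $v^\perp$. So for small $\delta$ there is a $\rho<1$ with two properties:

- If $\theta_j^l\in\mathcal K$, then $\theta_j^{l+1}\in\mathcal K$ and $|v\cdot\theta_j^{l+1}|\ge\rho\,|v\cdot\theta_j^l|$.
- If $\theta_j^l\notin\mathcal K$, then $|\theta_j^{l+1}|\le\rho\,|\theta_j^l|$.

Likewise, $T_l^T$ preserves $\mathcal K^+$. Define unit vectors $\psi_l\in\mathcal K^+$ backward in time by $\psi_L=v$ and $T_l^T\psi_{l+1}=\omega_l\psi_l$. Here $\omega_l\in[0.9,1.1]$. Put $\alpha_j^l=\psi_l\cdot\theta_j^l$. For a neuron in $\mathcal K$, (10) gives
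$$\alpha_j^{l+1}=\omega_l\,\alpha_j^l\,\big(1-\sigma\chi_{jl}(\alpha_j^l)^2\big),\qquad\chi_{jl}\in[\chi/2,\,2\chi].\tag{11}$$
For small $\delta$, the factor in parentheses lies in $[1/2,1]$.

Fix a nonzero neuron $j'$ that starts in $\mathcal K$, and let $j$ be any neuron. Put $\varrho=|\theta_j^0|/|\theta_{j'}^0|$. By the two properties above, $|\theta_j^l|/|\theta_{j'}^l|\le2\varrho$ up to and including the time at which $j$ enters $\mathcal K$.

From that time on, consider the ratio $|\alpha_j^l/\alpha_{j'}^l|$. It starts at most $4\varrho$, and $\omega_l$ cancels from its update. By (11), it cannot increase when it is at least $2$, and otherwise it at most doubles. So it never exceeds $4\max\{1,\varrho\}$. Whether or not $j$ enters $\mathcal K$, we obtain
$$|\theta_j^L|\le8\max\{1,\varrho\}\,|\theta_{j'}^L|.\tag{12}$$

It remains to choose $j'$. For small $\delta$, the traces of $S^0$ and $S^L$ lie between $\frac34|\xi|^2$ and $2|\xi|^2$. At time $0$, the neurons outside $\mathcal K$ have total squared norm $O(\delta/\epsilon^2)\le|\xi|^2/4$. The neurons with $|\theta_j^0|^2<|\xi|^2/(4n)$ contribute at most another $|\xi|^2/4$.

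The remaining neurons contribute at least $|\xi|^2/4$, so there are at least $n|\xi|^2/(4K_0)$ of them. One of them, $j'$, must therefore have $|\theta_{j'}^L|^2\le8K_0/n$. For this choice, $\varrho^2\le4K_0/|\xi|^2$ for every $j$. Now (12) proves the lemma. ∎

**Step 5: Closing the induction.** With $R$ fixed, take $\delta$ from Lemma 4. Then take $\varepsilon\le\min\{\delta,1\}$ and $l_0$ from Step 3.

After epoch $k_1$, each epoch multiplies a neuron's norm by at most $1+O(\eta^2)$. So a window multiplies it by at most a constant. Together with (6), this gives $M^2\le K_0/n$ through the first $l_0$ windows, for a constant $K_0$. Lemma 4 bounds $M^2$ by $K/n$ at the start of each later window.

Hence there is a constant $C_3$ with the following property. If all earlier epochs are regular with $M^2\le\varepsilon\eta$, then the current epoch starts with $M^2\le C_3/n$. When $n\ge C_3/(\varepsilon\eta)$, this bound and Step 3 show that the current epoch is again regular with $M^2\le\varepsilon\eta$.

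The induction therefore continues for as long as the orders are balanced. This proves the first bound in (1). By (2), the outputs are within $O(1/n)$ of a linear function, which gives the second bound. The final claim follows from (2) and (7). ∎

## 3 Weight decay: strict bad local minima for many activations

In Section 2 the restoring force came from SGD noise. Weight decay supplies a similar force and makes the trap part of the loss surface. Let
$$\ell_\lambda=\ell+\frac\lambda2\sum_j|\theta_j|^2 .$$
Here the hidden biases are penalized and the output bias is not. Write $\bar c$ for the intercept of the least squares fit.

### 3.1 Main results and discussion

**Theorem 5.** *Assume the following.*

- (C5.1) *The activation $h$ is smooth, and $h(z)=h(0)+z-\gamma z^\nu+O(z^{\nu+1})$ with $\nu\ge2$ and $\gamma\ne0$.*
- (C5.2) *$\kappa:=\kappa_\nu(\bar c)\ne0$.*

*For every sufficiently small $\lambda>0$ and all $n\ge n_0(\lambda)$:*

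1. *If $\nu$ is even or $\gamma\kappa>0$, then $\ell_\lambda$ has a spurious local minimum with positive definite Hessian. Its neurons are all equal and have norm $O(n^{-1/2})$. Its outputs tend to $\bar y$ as $n\to\infty$ and then $\lambda\to0$.*
2. *If $\nu$ is odd and $\gamma\kappa<0$, then every local minimum has a neuron of norm at least $\delta(\lambda)>0$, a constant independent of $n$.*
3. *Suppose that $h$ is odd and analytic, $\nu=3$ and $\gamma\kappa>0$. From almost every initial point satisfying (C1.4), gradient flow on $\ell_\lambda$ converges to the minimum of Part 1, up to the signs of the neurons. Here the thresholds for $\lambda$ and $n$ may depend on $C_0$.*

The proof is in Appendix A2. For $m\ge d+2$, almost every dataset satisfies (C5.2). Indeed, $\kappa$ is rational in the data and equals $3^\nu-3$ on the example of Section 2.1.

GELU, SiLU and softplus have $\nu=2$. For them, Part 1 is a smooth counterpart of the "almost all datasets" theorem of Yun et al. (2019), under arbitrarily weak weight decay. Sigmoid, tanh, arctan and erf have $\nu=3$, so Parts 1 and 2 divide the datasets in half.

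These minima are far from optimal. For nonpolynomial $h$, distinct inputs and $n\ge m$, a fixed interpolating network shows that $\min\ell_\lambda=O(\lambda)$. The minimum in Part 1 has value close to $\ell_{\rm lin}$. Since it is strict, the absence of spurious valleys in wide networks does not survive weight decay.

## 4 Discussion and future work

Wide Glorot-initialized networks have only a small nonlinearity. On half of all datasets, this nonlinearity holds shuffled SGD at the linear fit, and further width does not help.

Several questions remain open. Our constants come from compactness and are not explicit. For random reshuffling we obtain an exponentially long horizon, not an infinite one. We do not treat sampling with replacement or deeper networks. On the other half of the datasets, we show that the neurons outgrow the scale $n^{-1/2}$, but we do not determine the final risk.

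## A1 Proof of Proposition 2

Suppose that $M^2\le K/n$ at all times. Steps 1–3 apply, so (10) holds for all $l$, with $\delta$ as small as we wish. Now $q(\xi)>0$.

Fix a small $\epsilon_0>0$ and a large horizon $L$, and repeat the construction in Lemma 4. With a narrow enough cone and small enough $\delta$, equation (11) becomes
$$\alpha_j^{l+1}=\omega_l\alpha_j^l\big(1+\sigma\chi_{jl}(\alpha_j^l)^2\big),\qquad|\chi_{jl}/\chi-1|\le\epsilon_0,\qquad\chi=4q(v).$$
Neurons outside $\mathcal K$ shrink geometrically. After increasing $l_0$ by a constant, we may assume that they satisfy $|\theta_j^0|^2\le\epsilon_0/n$.

Let $j'$ maximize $|\alpha_j^0|$. Since $\sum_j(\alpha_j^0)^2=\psi_0^TS^0\psi_0$, we have $(\alpha_{j'}^0)^2\ge|\xi|^2/(2n)$. In particular, $j'$ starts in $\mathcal K$. Call $j$ *low* if $|\alpha_j^0|\le(1-2\epsilon_0)|\alpha_{j'}^0|$, and *high* otherwise.

A neuron that starts outside $\mathcal K$ is low. By the two properties in Lemma 4, its norm relative to neuron $j'$ stays $O(\sqrt{\epsilon_0})$ until it enters $\mathcal K$. For a low neuron in $\mathcal K$, each window multiplies $|\alpha_j^l/\alpha_{j'}^l|$ by at most
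$$1-\tfrac12\epsilon_0\sigma\chi(\alpha_{j'}^l)^2 .$$
So, if $L$ is large, there is a time at which either $(\alpha_{j'}^l)^2\le\epsilon_0/n$ or all these ratios are $O(\sqrt{\epsilon_0})$. In both cases the low neurons have total squared norm $O(\epsilon_0K)$. Since $\operatorname{tr}S\ge\frac34|\xi|^2$, there are at least $n|\xi|^2/(2K)$ high neurons when $\epsilon_0$ is small.

We now bound their number from above. Window $0$ begins a bounded number of windows after epoch $k_1$. Iterating (4) gives
$$\alpha_j^0=\psi\cdot\theta_j^{\rm init}+O(n^{-3/2}/\eta)$$
for a vector $\psi$ common to all neurons. The error is at most $\epsilon_0/\sqrt n$ when $n\eta$ is large. Discard the bias coordinate, which is initially zero. The lower bound on $|\alpha_{j'}^0|$ shows that $|\psi|$ is bounded below, independently of $\epsilon_0$.

Hence the points $\sqrt n\,\theta_j^{\rm init}$ of the high neurons lie in two slabs of width $O(\epsilon_0\sqrt K)$. The $n$ rescaled initial points are independent and uniform on a box with sides of order one. By the Vapnik–Chervonenkis inequality, with probability $1-e^{-\Omega(n)}$ every such slab contains $O(\epsilon_0\sqrt K\,n)$ of them. For small $\epsilon_0$, this contradicts the lower bound. ∎

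## A2 Proof of Theorem 5

We may assume $h(0)=0$, since $c$ can absorb $h(0)\sum a_j$. Let $e_i=y_i-f(x_i)$ and $p=\sum e_i\tilde x_i$. Define
$$\phi(a,w)=a\sum_ie_ih(w\cdot\tilde x_i),\qquad q(a,w)=-\gamma a\sum_ie_i(w\cdot\tilde x_i)^\nu .$$
Then $\phi(\theta)=\frac12\theta^TB(p)\theta+q(\theta)+O(|\theta|^{\nu+2})$.

A point is critical exactly when $o\cdot p=0$ and $\lambda\theta_j=\nabla\phi(\theta_j)$ for all $j$. Consider a perturbation with neuron components $\Delta_j$ and first-order output change $\Delta f\in\mathbb R^m$. The Hessian form of $\ell_\lambda$ is
$$|\Delta f|^2+\sum_j\Delta_j^TH_j\Delta_j,\qquad H_j=\lambda I-\nabla^2\phi(\theta_j).\tag{13}$$

At a critical point, Euler's identity gives $H_j\theta_j=-(\nu-1)\nabla q(\theta_j)+O(|\theta_j|^{\nu+1})$. For a nonzero neuron with direction $\hat\theta_j=\theta_j/|\theta_j|$, it follows that
$$|H_j\hat\theta_j|=O(|\theta_j|^{\nu-1}),\qquad\hat\theta_j^TH_j\hat\theta_j=-(\nu^2-1)\,q(\hat\theta_j)\,|\theta_j|^{\nu-1}+O(|\theta_j|^\nu).\tag{14}$$

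**The linear problem.** The convex function $\frac12|u+co-\bar\beta|_\Sigma^2+\lambda|u|$ has a unique minimizer $(u_\lambda,c_\lambda)$, and $u_\lambda\perp o$. As $\lambda\to0$, we have $u_\lambda\cdot\tilde x_i\to\bar y_i-\bar c$, and the residuals tend to $r$. Fix $\lambda$ so small that $\sum e_i(u_\lambda\cdot\tilde x_i)^\nu$ has the sign of $\kappa$ at this minimizer. In particular $u_\lambda\neq0$, so $p=\lambda u_\lambda/|u_\lambda|$.

Put $\xi=(a,u_\lambda/a)$ with $a^2=|u_\lambda|$. The matrix $\lambda I-B(p)$ annihilates $\xi$ and is at least $\lambda$ on $\xi^\perp$. The sign of $q(\xi)$ is that of $-\gamma\kappa a^{1-\nu}$.

**Part 1.** Choose the sign of $a$ so that $q(\xi)<0$. Restrict $\ell_\lambda$ to the diagonal $\theta_1=\dots=\theta_n=\zeta/\sqrt n$. This gives a one-neuron problem with activation $\sqrt n\,h(z/\sqrt n)$. As $n\to\infty$, it converges smoothly on compact sets to the one-neuron linear problem.

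The linear problem has a minimum at $(\xi,c_\lambda)$. This minimum is nondegenerate by (13). Indeed, the second term vanishes only along $\xi$, and the vector $(u_\lambda\cdot\tilde x_i)_i$ is not constant. For large $n$, the implicit function theorem gives a unique nearby critical point on the diagonal, again a nondegenerate minimum. By permutation symmetry, it is a critical point of $\ell_\lambda$.

As in Fukumizu and Amari (2000), the Hessian splits into the diagonal directions and the directions with $\sum\Delta_j=0$ and $c$ fixed. On the latter, $\Delta f=0$. So it suffices to show that the common matrix $H_j$ is positive definite.

For large $n$, this matrix is at least $\lambda/2$ on $\hat\theta_j^\perp$. By (14), its entry in the direction $\hat\theta_j$ is positive and of exact order $|\theta_j|^{\nu-1}$. The correction in the Schur complement is only $O(|\theta_j|^{2\nu-2})$. Hence $H_j\succ0$.

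The value of $\ell_\lambda$ at this minimum is at least $\ell_{\rm lin}-o(1)$ as $n\to\infty$. On the other hand, for small $t\ne0$,
$$\sum_ir_i\,h\big(t(\bar y_i-\bar c)\big)=-\gamma\kappa t^\nu+O(t^{\nu+1})\ne0 .$$
So adding one neuron to the linear fit lowers the risk. A second neuron can approximate the linear fit arbitrarily well. This gives a fixed network with risk below $\ell_{\rm lin}$. For small $\lambda$ and large $n$, it shows that our minimum is spurious.

**Part 2.** Take $n>m$. If more than $m$ of the matrices $H_j$ have a negative direction, then some combination of these directions has $\Delta f=0$. By (13), such a point is not a local minimum.

Suppose there is a sequence of local minima with $M\to0$. Stationarity in $c$ and the $a_j$ gives $\lambda s=e\cdot(y-e)$, so $e$ and $s$ are bounded. Stationarity in $w_j$ gives $|w_j|=O(|a_j|)$. Hence $S$ and $c$ are bounded.

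Pass to a limit. It satisfies $o\cdot p=0$ and $B(p)S=\lambda S$. Also $|p|\le\lambda$, since otherwise every $H_j$ would eventually have a negative direction. These relations imply the optimality conditions of the convex problem. So the limit has $S=\xi\xi^T\neq0$.

The number of nonzero neurons therefore tends to infinity. Each of them satisfies $(\lambda I-B(p))\hat\theta_j=O(M)$, so their directions tend uniformly to $\pm\xi/|\xi|$. Since $q(\pm\xi)>0$, (14) gives each of them a negative direction. This is a contradiction.

**Part 3.** The flow is
$$\dot\theta_j=(B(p)-\lambda I)\theta_j+\nabla q(\theta_j)+O(|\theta_j|^5),\qquad\dot c=o\cdot p .$$
Up to errors $O(M^2)$, the pair $(S,c)$ follows
$$\dot S=NS+SN,\qquad\dot c=o\cdot p,\qquad N=B(p)-\lambda I,\qquad p=-\Sigma(\beta-\bar\beta).$$
For this equation, $V=\frac12|\beta-\bar\beta|_\Sigma^2+\frac\lambda2\operatorname{tr}S$ has compact sublevel sets, and $\dot V=-(o\cdot p)^2-\operatorname{tr}(NSN)$. The derivative vanishes only at $(\xi\xi^T,c_\lambda)$ or at a point with $S=0$. All points with $S=0$ have
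$$V\ge V_0:=\tfrac12\min_c|co-\bar\beta|_\Sigma^2>0 .$$

When $\lambda=0$, the conservation law of Step 1 is exact for the linear flow. So $\beta\to\bar\beta$ exponentially and $S$ stays bounded, uniformly over (C1.4). By continuous dependence, there is a fixed time at which the true flow has $V\le V_0/2$ and $M^2=O(1/n)$, provided $\lambda$ is small and $n$ is large.

Below the level $V_0$, the derivative $\dot V$ vanishes at only one point. Now repeat Step 3 with windows of unit time, using Grönwall's inequality in place of Lemma 3. This gives (10) with $\sigma=1$, where $N_*$ and $q$ are evaluated at $(\xi\xi^T,c_\lambda)$. Since $q(\xi)<0$, Lemma 4 and the induction of Step 5 give $M^2=O(1/n)$ for all time.

A bounded trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984). For almost every initial point, the Hessian at the limit has no negative eigenvalue. This is the stable manifold argument of Lee et al. (2019), applied to the time-one map. The limit has $\dot V=O(1/n)$ for the linear equation above. So its pair $(S,c)$ tends to $(\xi\xi^T,c_\lambda)$ as $n\to\infty$.

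At the limit, every neuron is a small solution of the same equation $\lambda\theta=\nabla\phi(\theta)$. Write $\theta=tv+\theta^\perp$, where $v$ is the top unit eigenvector of $B(p)$. The equation on $v^\perp$ determines $\theta^\perp=O(t^3)$ as an odd analytic function of $t$. The remaining equation is
$$t\,\big(|p|-\lambda+4q(v)t^2+O(t^4)\big)=0 .$$
The expression in parentheses is analytic in $t^2$ and strictly decreasing near zero. So all nonzero neurons agree up to sign, and their existence forces $|p|>\lambda$.

A zero neuron would have $H_j=\lambda I-B(p)$ and would contribute nothing to $\Delta f$. It would then give a negative direction in (13), so there is none. Since $h$ is odd, we may flip signs to make all neurons equal. The local uniqueness in Part 1 identifies the result with the minimum constructed there. ∎
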